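# Optimal Training Success Rates for MoE: Threshold and Harmonic Routing beyond Token Choice and Expert Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

The training success rate of a Mixture-of-Experts (MoE) router is the probability that the class-discriminative token of an input reaches its own expert. Li et al. (2024) bound this rate for token-choice routing (TCR) and expert-choice routing (ECR), and argue that switching from the first to the second maximizes it. We determine the best rate that *any* router can guarantee, and show that switching does not attain it.

For every sequence length $s$, capacity $C$ and background distribution, we give the optimum in closed form, together with a router that attains it. The improvement over TCR, ECR and their hybrid can be a factor $\Omega(s/\log s)$. When each token may visit only $\ell$ experts, we determine the worst-case optimum up to a factor $1-1/(2\sqrt C)$, using a causal router. Finally, not knowing the false positive probability costs exactly a factor $1+H_s-H_C$, where $H_k$ is the harmonic number. This factor is attained by a router that sees only score ranks.

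## 1 Introduction

MoE layers enlarge a language model without a matching increase in computation, because each expert processes only a few tokens (Shazeer et al. 2017; Fedus et al. 2022). The saving is governed by the expert capacity $C$. A small capacity is cheap, but it may discard the tokens from which an expert should learn.

Li et al. (2024) study this trade-off with $n$ experts and one discriminative token among $s$ tokens. A token of class $i$ prefers expert $i$ with probability $p_i$. An irrelevant token outscores it at that expert with probability $q_i$. Their main result, Theorem 5, states that

$$
P(\text{TCR succeeds})=\Theta\Big(\frac Cs\sum_i p_i\Big),\qquad
P(\text{ECR succeeds})\begin{cases}\le \frac1n\sum_i e^{-(s-1)q_i/8},& C\le (s-1)q_i/2\ \ \forall i,\\[2pt] \ge 1-e^{-3C/16},& C\ge 2sq_i\ \ \forall i.\end{cases}
$$

They therefore recommend TCR while $q_i$ is large and ECR once it is small.

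Two problems remain. The first is **the optimality problem**: a comparison of two routers does not show what other routers can achieve. The second is **the adaptation problem**: $p_i$ and $q_i$ describe a token that the router cannot identify, so a rule that needs them may be hard to use.

Both problems are most visible when $C\ll sq_i\ll s/n$. The scores then confine the discriminative token to about $sq_i$ candidates. TCR makes no use of this, and ECR spends all its capacity on the best $C$ candidates. A lottery among the candidates succeeds with probability about $C/(sq_i)$, far more often than either.

This paper makes three contributions.

1. **The exact optimal success rate** (Theorem 6). We solve the maximin problem over all routers, for every background distribution and all finite parameters. This also gives the least sufficient capacity, including its leading constant (Corollary 9).
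2. **Sharp rates under routing constraints** (Theorem 7). For every per-token budget, a two-variable linear program gives the worst-case optimum up to a factor $1-1/(2\sqrt C)$. The router is causal. It keeps half of the program's value when the irrelevant tokens are arbitrarily dependent.
3. **The exact cost of adaptation** (Theorem 8). A single rank-based router attains the best possible fraction of the optimum simultaneously for all false positive probabilities. A causal variant adapts to both parameters, with a loss that is optimal up to an absolute constant.

## 2 Related Work

### Routing Mechanisms

TCR goes back to Shazeer et al. (2017) and ECR to Zhou et al. (2022). Overflow under TCR has been resolved by score (Riquelme et al. 2021) and at random (Kim et al. 2021). Sun et al. (2026) make expert choice causal by thresholding at a population quantile chosen to match the target load. Our threshold router combines thresholding with random overflow. Its threshold is set by the false positive probability, and it may admit many more candidates than there are slots.

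### Expert Capacity

The data model comes from Chowdhury et al. (2023), and the success rate from Li et al. (2024). The closest later result is Theorem 1 of Li et al. (2026), which treats experts that keep their highest-scoring candidates. Suppose the conditional probabilities that competitors outrank the signal sum to at most $m$. They show that capacity $m+O(\sqrt{m\lambda}+\lambda+1)$ keeps the probability of a ranking failure below $e^{-\lambda}$. They also prove a capacity lower bound for natural-order admission in a spherical model, which we do not revisit. Both Li et al. (2024) and Li et al. (2026) compare two fixed policies.

### Randomized Allocation

Several of our tools are classical.

- Inequality (5) below is the necessary half of Border's (1991) characterization of reduced-form auctions, in its multi-unit form (Che, Kim and Mierendorff 2013).
- Rounding of fractional assignments rests on Hoffman and Kruskal (1956). Xu (2026) uses such rounding for MoE capacities.
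- The analysis of a threshold followed by first-come admission is familiar from prophet inequalities (Yan 2011; Arnosti and Ma 2021).
- Logarithmic losses from hedging over an unknown scale occur in online search (El-Yaniv et al. 2001).
- Schaul et al. (2016) sample by inverse rank for experience replay. Goldberg, Fanti and Shah (2025) study maximin lotteries for selection from interval estimates.

### Positioning of This Work

To our knowledge, no earlier work bounds the training success rate over all routers. The new results are these bounds, the routers that match them, and the exact cost of adaptation.

## 3 Method

We describe the routers and the data model, and then state the results. All proofs are in the Appendix.

### Model Architecture

**Backbone.** There are $n\ge2$ experts and $s$ tokens, and the capacity is an integer $1\le C\le s$. A *router* is a measurable, possibly randomized, map from $(x_1,\dots,x_s)$ to sets $S_1,\dots,S_n\subseteq[s]$ with $|S_i|\le C$.

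A router has *budget* $\ell\in[n]$ if no position lies in more than $\ell$ of these sets, so budget $n$ is no restriction. It is *causal* if its decision on $x_t$ does not depend on later tokens. Throughout,

$$c=C/s,\qquad \beta=\ell/n .$$

**Expert-token affinity.** We identify a token $x$ with its score vector $(\delta_1(x),\dots,\delta_n(x))\in\mathbb R^n$ together with a preferred expert $J(x)\in\arg\max_i\delta_i(x)$. Recording $J$ settles ties.

With orthonormal gating vectors in dimension $d>n$, every score vector of norm at most one is a vector of cosine affinities. After rescaling, the bounded examples used below are therefore realized by cosine scores.

**Routing strategy.** We compare against three routers.

- *TCR.* Each token applies to $J(x)$, and each expert keeps its first $C$ applicants.
- *ECR.* Each expert keeps its $C$ highest-scoring tokens.
- *Top-$\ell$ hybrid.* Each token applies to its $\ell$ best experts, including $J(x)$. Each expert keeps its $C$ highest-scoring applicants.

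### Training Strategy

**Assumption 1 (data).** The label $I\in[n]$ and the position $T\in[s]$ are independent and uniform. Given these, the discriminative token $x_T$ has law $\mu_I$. The other positions are filled, in order, by irrelevant tokens $r_1,\dots,r_{s-1}$. These are i.i.d. with a *background* law $\nu$ and are independent of $(I,T,x_T)$.

**Definition 2 (training success rate).** The success rate of a router is $P(T\in S_I)$.

Let $u_i(x)=\nu\{r:\delta_i(r)\ge\delta_i(x)\}$ be the probability that an irrelevant token outscores $x$ at expert $i$.

**Assumption 3 (class-discriminative).** For some $p_i\in[1/n,1]$ and $q_i\in(0,1]$,

$$\mu_i(J=i)\ge p_i,\qquad \mu_i(u_i\le q_i)=1\qquad(i\in[n]).$$

We call $(p_i,q_i)_{i\in[n]}$ the *stage*, and call such laws $\mu=(\mu_i)$ *admissible*. "Stage $(p,q)$" means that all experts have the same parameters.

**Assumption 4 (class-irrelevant).** Under $\nu$, each $\delta_i$ is atomless and $J$ is uniform on $[n]$.

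In particular, $u_i$ is uniform on $[0,1]$ under $\nu$.

We call an instance *tight* if $\mu_i(J=i)=p_i$ and $u_i=q_i$ holds $\mu_i$-almost surely, for every $i$. This is how $p_i$ and $q_i$ are used in the proof of Li et al. (2024). Assumption 3 treats them as bounds, since a router told the exact score of the discriminative token could simply look it up.

Write $B(m,u)$ for a binomial random variable, and define

$$
h(u)=\frac{E\min\{B(s,u),C\}}{s},\qquad
g_\ell(u)=E\min\Big\{\beta,\frac{C}{1+B(s-1,u)}\Big\},\qquad g=g_n .
$$

Lemma 11 shows that $h(u)=ug(u)$, and that $g(u)$ is close to $\min\{1,c/u\}$.

A token is *eligible* for expert $i$ if $u_i\le q_i$. Put

$$\theta_i=\nu(J=i,\ u_i\le q_i)\le\min\{q_i,1/n\}.$$

We first record the exact rates of the existing routers. The ECR expression already occurs in the proof of Li et al. (2024).

**Proposition 5.** On a tight instance, the success rates of TCR, ECR and the Top-1 hybrid are, respectively,

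$$\frac1n\sum_i p_i\,g(1/n),\qquad \frac1n\sum_i h'(q_i),\qquad \frac1n\sum_i p_i\,h'(\theta_i).$$

The first lies between $1-\frac1{2\sqrt C}$ times and $1$ times $\min\{C/s,1/n\}\sum_ip_i$.

#### The Optimal Success Rate

For $0\le\theta\le q$, define

$$
\Phi(p,q,\theta)=
\begin{cases}
g(q),& pq\le\theta,\\[4pt]
p\,g(\theta)+(1-p)\,\dfrac{h(q)-h(\theta)}{q-\theta},& pq>\theta .
\end{cases}\tag{1}
$$

**Threshold router.** Expert $i$ lists its eligible tokens in uniformly random order. If $p_iq_i>\theta_i$, it moves those with $J=i$ to the front of the list. It then keeps the first $C$ tokens, or all of them if there are fewer.

**Theorem 6 (optimal success rate).** For every background $\nu$ and every stage,

$$\max_{\text{routers}}\ \inf_{\text{admissible }\mu}\ P(T\in S_I)=\frac1n\sum_{i=1}^n\Phi(p_i,q_i,\theta_i).$$

The maximum ranges over all routers of capacity $C$, including those that know $\nu$ and the stage. The threshold router attains it. Moreover, $\Phi$ is nonincreasing in $\theta$, and

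$$\max\{p\,g(\theta),\,g(q)\}\le\Phi(p,q,\theta)\le p\,g(\theta)+g(q).\tag{2}$$

In particular, on every tight instance the threshold router is at least as good as each router in Proposition 5.

The test $p_iq_i>\theta_i$ has a simple meaning. An eligible irrelevant token prefers expert $i$ with probability $\theta_i/q_i$. The expert gives priority to token preferences precisely when the discriminative token is guaranteed to prefer it more often than that.

#### Token Budgets, Causality and Dependence

The best rate that can be guaranteed at stage $(p,q)$ with budget $\ell$, whatever the background, is

$$V_\ell(p,q)=\inf_\nu\ \sup_{\text{routers of budget }\ell}\ \inf_{\text{admissible }\mu}P(T\in S_I).$$

Put $\bar\theta=\min\{q,1/n\}$, and define

$$
L=\max\big\{pa+(1-p)b:\ 0\le b\le a\le1,\ \ a+(n-1)b\le\ell,\ \ \bar\theta a+(q-\bar\theta)b\le c\big\},\tag{3}
$$

$$
M=p\min\{1,c/\bar\theta\}+\min\{\beta,c/q\}.
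$$

By a *dependent background* we mean that $(r_1,\dots,r_{s-1})$ has an arbitrary joint law with marginals $\nu$. It remains independent of $(I,T,x_T)$. This case matters because Li et al. (2024) observe strong correlations between tokens after training.

**Theorem 7 (constrained routing).**

(a) $V_n(p,q)=\Phi(p,q,\bar\theta)$, and $V_\ell(1/n,q)=g_\ell(q)$ for every $\ell$.

(b) For all $\ell$, $p$ and $q$,
$$\Big(1-\frac1{2\sqrt C}\Big)L\le V_\ell(p,q)\le L,\qquad \frac M2\le L\le M .$$
A causal router achieves the lower bound on $V_\ell$.

(c) The same causal router has success rate at least $L/2$ on every dependent background.

#### Routing without Knowing the Stage

Define

$$\Lambda_\ell=\frac{\sum_{k=1}^s\min\{\beta,C/k\}}{\min\{C,\beta s\}}.\tag{4}$$

Then $\Lambda_n=1+H_s-H_C\le1+\ln(s/C)$. In general, $\Lambda_\ell$ is within $1$ of $\ln\big(1+\frac{\ell s}{nC}\big)$, by Lemma 11.

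**Harmonic router.** Each expert ranks all tokens by score and takes its $k$-th token with probability $\min\{\beta,C/k\}/\Lambda_\ell$. Lemma 12 couples these choices so that the capacity and the budget always hold. This router uses neither $\nu$ nor the stage.

**Theorem 8 (cost of adaptation).**

(a) At every stage, the harmonic router has success rate at least $\frac1{n\Lambda_\ell}\sum_i g_\ell(q_i)$. In particular, it achieves $V_\ell(1/n,q)/\Lambda_\ell$ for all $q$ simultaneously.

(b) The factor $\Lambda_\ell$ cannot be reduced. There is a background with the following property. For every router of budget $\ell$, there are a $q$ and a tight instance of stage $(1/n,q)$ on which its success rate is at most $V_\ell(1/n,q)/\Lambda_\ell$.

(c) For $\ell=n$, a fixed mixture of TCR and the harmonic router achieves $V_n(p,q)/(\Lambda_n+1)$ for all $(p,q)$ simultaneously.

(d) For every $\ell$, there is a causal router of budget $\ell$, using only preferences and relative ranks, that achieves $V_\ell(p,q)/(192\Lambda_\ell)$ for all $(p,q)$ simultaneously. The guarantee holds for every exchangeable dependent background. If causality is dropped, it holds for every dependent background.

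**Corollary 9.** Let $\nu$ be invariant under relabelling the experts, and let the stage be $(p,q)$. Then all $\theta_i$ equal a common value $\theta\ge q/n$.

1. *Switching is not optimal.* Suppose $(s-1)q\ge n\max\{2C,8\ln s\}$. On every tight instance, TCR, ECR and every Top-$\ell$ hybrid succeed with probability at most $nC/s$. The threshold router and the harmonic router with $\ell=n$ succeed with probability at least
$$\frac{C}{C+sq}\qquad\text{and}\qquad\frac{C}{(C+sq)(1+\ln(s/C))},$$
respectively. For fixed $n$, $C=O(\log s)$ and the smallest such $q$, the gains are factors $\Omega(s/\log s)$ and $\Omega(s/\log^2 s)$.

2. *Least capacity.* Fix $\nu$, $p$, $q$ and a target $\sigma\in(0,1)$, and let $s\to\infty$. The least capacity with which some router guarantees success rate $\sigma$ is $(\kappa+o(1))s$, where
$$
\kappa=\begin{cases}
\sigma q,& pq\le\theta,\\
\sigma\theta/p,& pq>\theta,\ \sigma\le p,\\
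\theta+(q-\theta)\frac{\sigma-p}{1-p},& pq>\theta,\ \sigma>p .
\end{cases}
$$
On tight instances, ECR needs $(q+o(1))s$. The Top-1 hybrid needs $(\theta+o(1))s$ when $\sigma<p$, and cannot reach any $\sigma>p$. Both of these constants are strictly larger than $\kappa$.

**Remark 10.** Late in training ECR succeeds almost always, whereas the harmonic router still pays the factor $\Lambda_n$. This factor can be paid in capacity instead. Taking rank $k$ with probability $\min\{1,C/k\}$ uses capacity $\lceil C\Lambda_n\rceil$. It keeps every token that ECR with capacity $C$ would keep, and it achieves $g(q)$ for all $q$. No smaller capacity achieves $g(q)$ for all $q$ and all backgrounds, by (7) below and the identity $\int_0^1g=C\Lambda_n/s$.

## 4 Numerical Illustration

The following numbers evaluate the bounds above. They are not training measurements.

Take $s=32768$, $n=8$, $C=16$ and a tight instance with $q=1/512$. Let the background scores be i.i.d. across experts. Then $\theta=(1-(1-q)^8)/8$, so $(s-1)\theta>63$. The Chernoff bound quoted in the Appendix gives $P(B(s-1,\theta)<16)<2\cdot10^{-8}$. Hence, for every $p$:

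| Router | Uses the stage | Success rate |
|---|---|---|
| ECR, or any Top-$\ell$ hybrid | no | $<2\cdot10^{-8}$ |
| TCR | no | $<0.004$ |
| Harmonic, $\ell=n$ | no | $>0.028$ |
| Threshold | yes | $>0.249$ |

## 5 Conclusion

The best guaranteed training success rate is given by (1), and a lottery among tokens above a score threshold attains it. Switching between TCR and ECR can lose a factor nearly linear in the sequence length. Not knowing the training stage need cost only a logarithmic factor, and that cost is unavoidable. Like the theorem they strengthen, these results concern dispatch at a given stage. Their effect on the loss of a trained model remains an empirical question.

## Appendix: Missing Proofs

### Auxiliary Results

We use the standard Chernoff bound: if $X$ is binomial with mean $m>0$, then $P(X\le m-\lambda)\le e^{-\lambda^2/(2m)}$ for $\lambda\ge0$.

**Lemma 11.** For $u\in[0,1]$ the following hold.

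(i) $su\,g_\ell(u)=E\min\{\beta B(s,u),C\}$, so $h(u)=ug(u)$. Also $g(u)=\frac1s\sum_{t=1}^sP(B(t-1,u)<C)$.

(ii) $h'(u)=P(B(s-1,u)<C)$. The function $h$ is nondecreasing and concave, $g_\ell$ is nonincreasing, and $h'\le g$.

(iii) $\big(1-\frac1{2\sqrt C}\big)\min\{u,c\}\le h(u)\le\min\{u,c\}$.

(iv) $g(u)\ge C/(C+su)$.

(v) $\int_0^1g_\ell=\min\{\beta,c\}\Lambda_\ell$, and $\max\{1,\ln(1+\beta/c)\}\le\Lambda_\ell\le1+\ln(1+\beta/c)$.

*Proof.* Let $N=B(s,u)$ be the number of successes in $s$ independent trials.

(i) Apply the identity $E[N\varphi(N)]=su\,E\varphi(1+B(s-1,u))$ with $\varphi(k)=\min\{\beta,C/k\}$. For the last claim, note that $\min\{N,C\}$ counts the successes preceded by fewer than $C$ successes. Take expectations and divide by $su$. The case $u=0$ is immediate.

(ii) For any function $F$,
$$\frac{d}{du}EF(N)=s\,E[F(N'+1)-F(N')],\qquad N'=B(s-1,u).$$
This gives the formula for $h'$. Binomials increase stochastically in $u$, so $h'$ and $g_\ell$ are nonincreasing. Concavity and $h(0)=0$ give $h'\le g$.

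(iii) The upper bound is immediate. At $u=c$ we have $EN=C$, so
$$E\min\{N,C\}=C-\tfrac12E|N-C|\ge C-\tfrac12\sqrt C .$$
The lower bound extends to $u<c$ by concavity and to $u>c$ by monotonicity.

(iv) Since $\beta\le C$, for every $k\ge1$,
$$\min\{\beta,C/k\}\ge\frac{\beta C}{C+\beta(k-1)}.$$
Take $\beta=1$ and apply Jensen's inequality.

(v) The beta integral gives $\int_0^1P(B(s-1,u)=k-1)\,du=1/s$ for each $k\in[s]$. This proves the identity.

Each term in the numerator of (4) is at least $\min\{\beta,c\}$, so $\Lambda_\ell\ge1$, with equality if $\beta s\le C$. By the display in (iv), the numerator is at least
$$\int_0^s\frac{\beta C}{C+\beta x}\,dx=C\ln(1+\beta/c),$$
while the denominator is at most $C$. Finally, if $\beta s>C$, the denominator is $C$ and the numerator is at most $\int_0^s\min\{\beta,C/x\}\,dx=C(1+\ln(\beta/c))$. ∎

**Lemma 12 (rounding).** Let a matrix have entries in $[0,1]$, row sums at most $\ell$ and column sums at most $C$. Then it is the mean of a random $0/1$ matrix that always obeys the same bounds.

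*Proof.* The incidence matrix of a bipartite graph is totally unimodular. A polytope defined by such a matrix and integer bounds has integral vertices (Hoffman and Kruskal 1956). Write the given matrix as a convex combination of vertices. ∎

For a router and any token $x$, let $f_i(x)$ be the probability that expert $i$ keeps $x$ when $x$ is inserted at a uniform position among $s-1$ i.i.d. background tokens. The success rate is then $\frac1n\sum_i\int f_i\,d\mu_i$.

**Lemma 13.** Every router of budget $\ell$ satisfies $\sum_if_i(x)\le\ell$ for all $x$. For every measurable set $A$ of tokens,

$$\int_Af_i\,d\nu\le h(\nu(A))\le c.\tag{5}$$

*Proof.* The first claim is the budget constraint. For the second, run the router on $s$ i.i.d. background tokens. Then
$$s\int_Af_i\,d\nu=E\,\big|\{t\in S_i:x_t\in A\}\big|.\tag{6}$$
The count is at most $C$. It is also at most the number of tokens in $A$, which is distributed as $B(s,\nu(A))$. ∎

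### Proof of Proposition 5

Condition on $I=i$. At position $t$, TCR succeeds exactly when the discriminative token prefers $i$ and fewer than $C$ earlier tokens do. This has probability $p_iP(B(t-1,1/n)<C)$. Average over $t$ and apply Lemma 11(i) and (iii).

Now let $x$ satisfy $u_i(x)=q_i$. The set $\{r:\delta_i(r)\ge\delta_i(x)\}$ is contained in $\{u_i\le q_i\}$. Both sets have $\nu$-measure $q_i$, so they agree up to a null set.

The number of tokens that outscore $x$ at expert $i$ is therefore $B(s-1,q_i)$. The number of these that also prefer $i$ is $B(s-1,\theta_i)$. Lemma 11(ii) gives the other two formulas. ∎

### Proof of Theorem 6

Experts act separately in the threshold router, and the laws $\mu_i$ can be chosen separately. We may therefore fix $i$ and drop it from $p,q,\theta$. Let

$$A=\{J=i,\ u_i\le q\},\qquad D=\{J\ne i,\ u_i\le q\}.$$

These sets have $\nu$-measures $\theta$ and $q-\theta$. For $\theta<q$, write

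$$a=g(\theta),\qquad b=\frac{h(q)-h(\theta)}{q-\theta}.$$

By concavity of $h$, we have $a\ge g(q)\ge b$, and both $a$ and $b$ are nonincreasing in $\theta$.

**1) The threshold router attains $\Phi$.** The discriminative token lies in $A\cup D$ almost surely.

If $pq\le\theta$, it enters a uniform lottery for $C$ slots against $B(s-1,q)$ competitors. It wins with probability $g(q)$.

If $pq>\theta$, a token in $A$ competes only with the other tokens in $A$, so $f_i=a$ on $A$. On $D$ the function $f_i$ is constant. The router keeps as many eligible tokens as capacity allows, so (6) gives $\int_{A\cup D}f_i\,d\nu=h(q)$. Hence $f_i=b$ on $D$. Since $\mu_i(A)\ge p$ and $a\ge b$,
$$\int f_i\,d\mu_i\ge pa+(1-p)b=\Phi .$$

**2) No router does better.** We exhibit one admissible $\mu_i$ that works against every router.

If $pq\le\theta$, take $\mu_i=\nu(\cdot\mid A\cup D)$. It is admissible because $\mu_i(A)=\theta/q\ge p$. By (5), $\int f_i\,d\mu_i\le h(q)/q=g(q)$.

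If $pq>\theta>0$, take $\mu_i=p\,\nu(\cdot\mid A)+(1-p)\,\nu(\cdot\mid D)$. Its density with respect to $\nu$ is $\alpha=p/\theta$ on $A$ and $\alpha'=(1-p)/(q-\theta)$ on $D$. The condition $pq>\theta$ says exactly that $\alpha>\alpha'$. Applying (5) twice,
$$
\int f_i\,d\mu_i=(\alpha-\alpha')\int_Af_i\,d\nu+\alpha'\int_{A\cup D}f_i\,d\nu
\le(\alpha-\alpha')h(\theta)+\alpha'h(q)=\Phi .
$$

If $\theta=0$, replace $\nu(\cdot\mid A)$ by a point mass in $A$. Such a point exists, because a token with sufficiently large $i$-th score lies in $A$. Then $\int f_i\,d\mu_i\le p+(1-p)g(q)$. This equals $\Phi$, since $g(0)=1$.

**3) Properties of $\Phi$.** Suppose $pq>\theta$. Then
$$g(q)=\frac\theta q\,a+\Big(1-\frac\theta q\Big)b\le pa+(1-p)b=\Phi .$$
Together with $0\le b\le g(q)$, this gives (2).

Suppose instead that $pq\le\theta$. Then $\Phi=h(q)/q\ge(\theta/q)g(\theta)\ge pg(\theta)$, and (2) follows again.

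As a function of $\theta$, $\Phi$ is nonincreasing and at least $g(q)$ on $[0,pq)$, and it equals $g(q)$ on $[pq,q]$. It is therefore nonincreasing on $[0,q]$.

The comparison with Proposition 5 follows from (2), from $h'\le g$, and from $g(\theta)\ge g(1/n)$. ∎

### Proof of Theorem 7

**1) A family of backgrounds.** For $j\in[n]$ and $w\in(0,1)$, define two tokens that prefer expert $j$.

- The *narrow* token $x^0_{j,w}$ has score $1+w$ at $j$ and score $w$ elsewhere.
- The *broad* token $x^1_{j,w}$ has score $1+w$ everywhere.

Under $\nu_q$, choose $j$ and $w$ independently and uniformly. Independently, make the token broad with probability $\gamma=\max\{nq-1,0\}/(n-1)$. Assumption 4 holds.

We have $\nu_q(\delta_i>1)=\max\{q,1/n\}$. A token with $\delta_i=1+w$ thus has $u_i=(1-w)\max\{q,1/n\}$. It is eligible for $i$ exactly when $w\ge1-n\bar\theta$.

Let $W$ be uniform on $(1-n\bar\theta,1)$. Let $\pi_i^0,\pi_i^1,\pi_i^2$ be the laws of $x^0_{i,W}$, $x^1_{i,W}$ and $x^1_{j,W}$ respectively, where $j$ is uniform on $[n]\setminus\{i\}$. All three laws are carried by tokens eligible for $i$. The restriction of $\nu_q$ to the tokens eligible for $i$ is

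$$\bar\theta(1-\gamma)\,\pi_i^0+\bar\theta\gamma\,\pi_i^1+(q-\bar\theta)\,\pi_i^2 .$$

In particular, $\theta_i=\bar\theta$ under $\nu_q$.

**2) Part (a).** Every background has $\theta_i\le\bar\theta$, with equality for $\nu_q$. Theorem 6 and the monotonicity of $\Phi$ give $V_n(p,q)=\Phi(p,q,\bar\theta)$.

For the second identity, let $N_i$ be the number of input tokens eligible for $i$. Give each of them weight $\min\{\beta,C/N_i\}$ at expert $i$. The row sums are at most $n\beta=\ell$ and the column sums are at most $C$, so Lemma 12 yields a router of budget $\ell$. Given $I=i$, the count $N_i$ is distributed as $1+B(s-1,q)$. The success rate is therefore $g_\ell(q)$.

For the converse, use the background $\nu_1$, under which all tokens are broad. All experts then have the same eligible set $Q=\{w\ge1-q\}$, up to null sets. The laws $\mu_i=\nu_1(\cdot\mid Q)$ are admissible at stage $(1/n,q)$.

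Among $s$ background tokens, $N=B(s,q)$ lie in $Q$, and these occupy at most $\min\{\ell N,nC\}$ slots in total. By (6) and Lemma 11(i), the success rate is at most
$$\frac{E\min\{\ell N,nC\}}{nsq}=g_\ell(q).$$

**3) The upper bound in (b).** Fix a router of budget $\ell$ and the background $\nu_q$. Put $z_k=\frac1n\sum_i\int f_i\,d\pi_i^k$ for $k=0,1,2$.

Averaging $\sum_if_i(x^1_{j,W})\le\ell$ over $j\in[n]$ and $W$ gives
$$z_1+(n-1)z_2\le\ell .$$
Averaging (5) over the experts' eligible sets gives
$$\bar\theta\big((1-\gamma)z_0+\gamma z_1\big)+(q-\bar\theta)z_2\le c .$$
Thus $a=\min\{z_0,z_1\}$ and $b=\min\{z_0,z_1,z_2\}$ are feasible in (3).

Choose $k\in\{0,1\}$ with $z_k=a$ and $k'\in\{0,1,2\}$ with $z_{k'}=b$. The laws $\mu_i=p\pi_i^k+(1-p)\pi_i^{k'}$ are admissible. On them the router has success rate $pa+(1-p)b\le L$.

**4) The lower bound in (b).** Fix any $\nu$ and an optimizer $(a,b)$ of (3). Each token independently draws a set of at most $\ell$ experts. The set contains $J(x)$ with probability $a$ and each other expert with probability $b$. This is possible by Lemma 12 applied to a single row.

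The token applies to each drawn expert for which it is eligible. Each expert keeps its first $C$ applicants. This router is causal and has budget $\ell$.

Since $a\ge b$ and $\theta_i\le\bar\theta$, a background token applies to $i$ with probability
$$\rho_i=\theta_ia+(q-\theta_i)b\le c .$$
Given $I=i$, the discriminative token applies to $i$ with probability at least $pa+(1-p)b=L$. This event is independent of its position and of all earlier applications. By Lemma 11(i)–(iii), the token finds a free slot with probability
$$g(\rho_i)\ge g(c)\ge1-\frac1{2\sqrt C}.$$

**5) Comparison of $L$ and $M$.** A feasible pair has $a\le\min\{1,c/\bar\theta\}$. Since $b\le a$, it also has $b\le\min\{\beta,c/q\}$. Hence $L\le M$.

The pair $(\min\{1,c/\bar\theta\},0)$ is feasible, and so is the pair with $a=b=\min\{\beta,c/q\}$. Their objective values sum to $M$, so $L\ge M/2$.

**6) Part (c).** On a dependent background, the application of the discriminative token is still independent of the earlier applications. By Markov's inequality, expert $i$ is full before position $t$ with probability at most $(t-1)\rho_i/C\le(t-1)/s$. The average of this bound over $t$ is less than $1/2$. ∎

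### Proof of Theorem 8

**1) Part (a).** The harmonic weights have row sums at most $n\beta/\Lambda_\ell\le\ell$ and column sums $\min\{C,\beta s\}\le C$. So Lemma 12 applies.

Given $I=i$ and $x_T=x$, the rank of $x$ at expert $i$ is distributed as $1+B(s-1,u_i(x))$. It is therefore kept with probability
$$g_\ell(u_i(x))/\Lambda_\ell\ge g_\ell(q_i)/\Lambda_\ell .$$
The second claim follows from Theorem 7(a).

**2) Part (b).** Use the background $\nu_1$. For $q\in(0,1)$, let every $\mu_i$ be the law of $x^1_{j,1-q}$ with $j$ uniform on $[n]$. This is a tight instance of stage $(1/n,q)$.

Let $F(q)$ be the success rate of a given router on this instance. Averaging these laws over a uniform $q$ gives back $\nu_1$. Both parts of Lemma 13 therefore apply, and give
$$\int_0^1F(q)\,dq=\frac1n\sum_i\int f_i\,d\nu_1\le\min\{\beta,c\}.\tag{7}$$
By Lemma 11(v), the right side equals $\int_0^1g_\ell/\Lambda_\ell$. Hence some $q$ satisfies $F(q)\le g_\ell(q)/\Lambda_\ell=V_\ell(1/n,q)/\Lambda_\ell$.

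**3) Part (c).** Run TCR with probability $1/(\Lambda_n+1)$, and the harmonic router otherwise. By part (a) and the TCR calculation in Proposition 5, the success rate is at least
$$\frac{p\,g(1/n)+g(q)}{\Lambda_n+1}.$$
If $q\le1/n$, then $V_n(p,q)=g(q)$. If $q>1/n$, then (2) gives $V_n(p,q)\le p\,g(1/n)+g(q)$. In both cases the claim follows.

**4) Part (d): the router.** Define
$$\psi(v)=\frac1{4\Lambda_\ell(1+v/c)},\qquad v\ge0 .$$
Toss one fair coin for the whole input. In *mode 1*, each token applies to $J(x)$. In *mode 2*, each token applies to an independent, uniformly random set of $\ell$ experts.

Suppose the token at position $t$ applies to expert $i$. Let $K$ be its rank by $\delta_i$ among the applicants to $i$ in positions $1,\dots,t$. Ties are broken by i.i.d. uniform marks attached to the tokens. The application is *flagged* with probability $\psi(K/t)$, using a fresh coin.

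Each expert keeps its first $C$ flagged applicants. This router is causal and has budget $\ell$.

**5) Part (d): the analysis.** Assume that the background is exchangeable. Condition on the mode, on $I=i$, on $T=t$, on $x_T$, and on the event that $x_T$ applies to $i$. This does not change the law of the earlier tokens.

*A free slot is likely.* Fix $j<t$, and let $N_j$ be the number of applicants to $i$ among the first $j$ tokens. In either mode $EN_j/j\le\beta$.

The first $j$ tokens, with their application sets and marks, are exchangeable. So the token at position $j$ is an applicant of rank $k$ among them with probability $P(N_j\ge k)/j$. It is therefore flagged at $i$ with probability
$$
E\,\frac1j\sum_{k=1}^{N_j}\psi(k/j)\le E\int_0^{N_j/j}\psi\le\int_0^\beta\psi=\frac{c\ln(1+\beta/c)}{4\Lambda_\ell}\le\frac c4 .
$$
The three inequalities use, in turn, the monotonicity of $\psi$, Jensen's inequality and Lemma 11(v). By Markov's inequality, expert $i$ is full before position $t$ with probability at most $(t-1)c/(4C)\le1/4$.

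*A good rank is likely.* A background token both applies to $i$ and outscores $x_T$ with probability at most $v$, where $v=\bar\theta$ in mode 1 and $v=\beta q$ in mode 2. The rank $K$ of $x_T$ thus satisfies $E[K-1]\le tv$. Hence $P(K>1+4tv)\le1/4$.

*Combining the two.* By a union bound, with probability at least $1/2$ a slot is free and $K/t\le4v+1/t$. Since $1/(tc)\le s/t$,
$$1+\frac{4v}c+\frac1{tc}\le\frac{6s}t\max\{1,v/c\}.$$
The conditional success probability is therefore at least
$$\frac12\,\psi\Big(4v+\frac1t\Big)\ge\frac{t}{48s\Lambda_\ell}\min\{1,c/v\}.$$
Its average over $t$ is at least $\min\{1,c/v\}/(96\Lambda_\ell)$.

The discriminative token applies to $i$ with probability at least $p$ in mode 1, and with probability $\beta$ in mode 2. So the success rate is at least
$$
\frac{p\min\{1,c/\bar\theta\}+\beta\min\{1,c/(\beta q)\}}{192\Lambda_\ell}=\frac M{192\Lambda_\ell}\ge\frac{V_\ell(p,q)}{192\Lambda_\ell},
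$$
where the last step is Theorem 7(b).

For an arbitrary dependent background, first permute the input uniformly at random. The background is then exchangeable and independent of the new position of the discriminative token, which is uniform. The same analysis applies. ∎

### Proof of Corollary 9

By symmetry, all $\theta_i$ are equal and all $\delta_i$ have the same law under $\nu$. Hence $u_{J(x)}(x)\le u_1(x)$ for every $x$, and
$$q=\nu(u_1\le q)\le\nu(u_J\le q)=n\theta .$$

**1)** By Proposition 5, TCR succeeds with probability at most $nC/s$.

ECR and every hybrid fail whenever $C$ irrelevant tokens both prefer expert $I$ and outscore the discriminative token there. Their success rates are thus at most $P(B(s-1,\theta)<C)$. This binomial has mean $m\ge\max\{2C,8\ln s\}$. By the Chernoff bound, the probability is at most $e^{-m/8}\le1/s\le nC/s$.

The two lower bounds follow from (2), Theorem 8(a) and Lemma 11(iv). For fixed $n$ and $C=O(\log s)$, the smallest allowed $q$ has $C+sq=O(\log s)$. This gives the stated factors.

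**2)** By Lemma 11(iii), $|h(u)-\min\{u,c\}|\le1/(2\sqrt s)$ for all $u$ and $C$. Since $\theta>0$ is fixed, $\Phi(p,q,\theta)$ differs by $o(1)$, uniformly in $C$, from
$$
\begin{cases}
\min\{1,c/q\},& pq\le\theta,\\[4pt]
p\min\{1,c/\theta\}+(1-p)\,\dfrac{\min\{q,c\}-\min\{\theta,c\}}{q-\theta},& pq>\theta .
\end{cases}
$$
This function of $c$ is continuous, increases strictly until it reaches $1$, and equals $\sigma$ at $c=\kappa$. The first claim now follows from Theorem 6.

By the law of large numbers, $h'(u)\to0$ when $c$ stays a fixed distance below $u$, and $h'(u)\to1$ when $c$ stays a fixed distance above $u$. Also $h'\equiv1$ when $C=s$. Proposition 5 then gives the capacities of ECR and the Top-1 hybrid.

Finally, the formula for $\kappa$ shows that $\kappa<q$ always, and that $\kappa<\theta$ whenever $\sigma<p$. ∎
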